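# A SHORT PROOF OF ROBUST GLOBAL SAMPLED-DATA STABILIZABILITY UNDER SET-TO-SET REACHABILITY

Claude

*Autonomous unpublished manuscript*

**Abstract**

Karafyllis and Kravaris proved that an uncertain nonlinear system, satisfying a one-sided Lipschitz condition and a growth bound, is robustly globally stabilizable by sampled-data feedback with positive sampling rate under two hypotheses. The first is that a sampled-data stabilizer is available on an invariant neighborhood of the origin. The second is that this neighborhood begins a sequence of sets, finitely many of which cover any compact set, such that a constant control robustly steers each later set into the union of its predecessors and keeps it there for a common positive time. This note gives a short, self-contained proof, with the same feedback and the same sampling period. The proof consists of one induction and explicit formulas for the comparison functions, and it treats finite and infinite sequences together. Two examples are included.

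# 1. Introduction

Consider the control system

$$\dot x(t)=f(d(t),x(t),u(t)),\qquad d(t)\in D\subseteq\mathbb R^l,\quad x(t)\in\mathbb R^n,\quad u(t)\in U\subseteq\mathbb R^m, \tag{1.1}$$

in which $d$ is a disturbance and $u$ is the control. Suppose that the state is measured at times $0=\tau_0<\tau_1<\cdots$, and that the value of a feedback $k$ is held between measurements. The loop is then described by

$$\dot x(t)=f\big(d(t),x(t),k(x(\tau_i))\big),\qquad t\in[\tau_i,\tau_{i+1}). \tag{1.2}$$

The problem is to find $k$ and $h>0$ that make the origin globally asymptotically stable, uniformly over all disturbances and all sampling schedules with gaps at most $h$.

Several lines of work bear on this problem:

* Design from approximate discrete-time models gives semiglobal practical stability (see [8]).
* Ordered families of regions, each carrying its own controller, appear in the sequential composition of Burridge, Rizzi and Koditschek [3] and in the patchy feedbacks of Ancona and Bressan [1,2]. A hybrid framework for switching among local controllers is given in [9].
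* Karafyllis and Kravaris [4] obtain global stability with a fixed $h>0$ from a local stabilizer and a chain of sets linked by reachability under constant control. Their theorem supplies a class of systems to which the delay compensation of [5] applies. A related construction for feedforward systems is given in [6].
* For general dynamical systems, global stability estimates can be derived from uniform bounds on entrance times and on finite-time excursions (see Mironchenko [7]).

The purpose of this note is to simplify the proof of the main results of [4], Theorems 3.1 and 3.2 there. The only earlier proof known to us is the original one. It follows the closed loop one sampling interval at a time, distinguishing cases and updating the remaining reaching time, and then iterates the resulting bounds along the chain. It next verifies Lagrange stability, Lyapunov stability and uniform attractivity, and converts them into a $KL$ estimate by a smoothing in two variables. The argument is then repeated for infinite chains.

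Two observations make most of this work unnecessary.

1) The closed-loop solution need not be tracked. Take the *open-loop* solution with constant control, and stop it at the first sampling time at which it lies in an earlier set of the chain. Up to that time it is automatically the closed-loop solution.

2) A single number can bound both the time needed to reach the domain of the local stabilizer and the size of the state on the way. Near the origin the number $|x_0|$ will do, so globally one can take $\alpha(|x_0|)$ with $\alpha\in K_\infty$. The global $KL$ estimate is then the local one, started from size $\alpha(|x_0|)$ and delayed by the time $\alpha(|x_0|)$.

The theorems, the feedback, and the idea of descending the chain through time windows that no schedule can miss are all due to [4]. Selecting a controller by priority goes back at least to [1,3]. Majorizing a monotone function by an integral is a standard device, also used in [4], and the second observation is in the spirit of the criteria in [7]. The contribution here is the shorter argument, whose only outside ingredient is uniqueness of solutions by Gronwall's inequality.

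**Notations**

* $|x|$ is the Euclidean norm, $\mathbb R^+=[0,\infty)$, and $t^+=\max\{t,0\}$.
* $\mathcal N$ is the class of continuous non-decreasing functions $\mathbb R^+\to\mathbb R^+$ that vanish at $0$. Its strictly increasing members form the class $K$, and the unbounded members of $K$ form $K_\infty$.
* A continuous $\sigma:\mathbb R^+\times\mathbb R^+\to\mathbb R^+$ is of class $KL$ if each $\sigma(\cdot,t)$ is in $K$ and each $\sigma(s,\cdot)$ is non-increasing with limit $0$.
* A *disturbance* is a measurable, locally essentially bounded map $d:\mathbb R^+\to D$.
* An *$h$-schedule* is a sequence of *sampling times* $0=\tau_0<\tau_1<\cdots$ with $\tau_i\to\infty$ and $\tau_{i+1}-\tau_i\le h$ for all $i$.

# 2. Assumptions and Notions for Sampled-Data Systems

The hypotheses and definitions of this section are those of [4].

**(H1)** The map $f$ is continuous, and for each bounded $S\subset\mathbb R^n\times U$ there is $L\ge0$ such that

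$$\langle x-y,\,f(d,x,u)-f(d,y,u)\rangle\le L|x-y|^2\qquad\text{for all }(x,u),(y,u)\in S,\ d\in D.$$

**(H2)** For some $a\in K_\infty$, the bound $|f(d,x,u)|\le a(|x|+|u|)$ holds on $D\times\mathbb R^n\times U$.

**Definition 2.1:** *The origin of (1.1) is **robustly globally stabilizable by sampled-data control with positive sampling rate** if there are a locally bounded $k:\mathbb R^n\to U$ with $k(0)=0$, a constant $h>0$, and functions $\kappa\in K_\infty$, $\sigma\in KL$ with the following two properties. First,*

$$|f(d,z,k(x))|\le\kappa(|z|+|x|)\qquad\text{for all }(d,z,x)\in D\times\mathbb R^n\times\mathbb R^n. \tag{2.1}$$

*Second, for every $x_0\in\mathbb R^n$, every disturbance and every $h$-schedule, the solution of (1.2) with $x(0)=x_0$ exists on $\mathbb R^+$ and satisfies*

$$|x(t)|\le\sigma(|x_0|,t)\qquad\text{for all }t\ge0. \tag{2.2}$$

*If $k$ can be taken bounded, we speak of **bounded** sampled-data control.*

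**Remark 2.2:** Solutions are locally absolutely continuous and satisfy the equation almost everywhere. We use two elementary facts about them.

(a) *Uniqueness.* By (H1), two solutions $x,y$ of (1.1) on a compact interval, with the same disturbance and the same constant control, satisfy $\frac{d}{dt}|x-y|^2\le2L|x-y|^2$ for some $L$. Gronwall's inequality on successive sampling intervals gives forward uniqueness for (1.2). Hence it always suffices to exhibit one solution with the desired properties.

(b) *Restarting.* A solution of (1.2) on $[0,\tau_p]$ is continued by the solution that starts from $x(\tau_p)$ with the disturbance $d(\tau_p+\cdot)$ and the sampling times $(\tau_{p+i}-\tau_p)_{i\ge0}$. These times again form an $h$-schedule.

**Remark 2.3:** In [4], schedules are written as $\tau_{i+1}=\tau_i+h\exp(-\tilde d(\tau_i))$, with $\tilde d\ge0$ measurable and locally bounded (see Remark 2.2 there). These are exactly the $h$-schedules. Indeed, local boundedness of $\tilde d$ prevents the $\tau_i$ from accumulating. Conversely, any $h$-schedule is produced by $\tilde d=\ln\big(h/(\tau_{i+1}-\tau_i)\big)$ on $[\tau_i,\tau_{i+1})$.

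**Definition 2.4:** *Let $r>0$. A set $A\subseteq\mathbb R^n$ is **$r$-robustly reachable** from $\Omega\subseteq\mathbb R^n$ with constant control if there are $v\in U$, $c\ge0$ and $\bar a,b\in\mathcal N$ such that the following holds.*

**(Q)** *For each $x_0\in\Omega$ and each disturbance, there is $T\in[0,c+b(|x_0|)]$ such that the solution $y$ of (1.1) with $u\equiv v$ and $y(0)=x_0$ exists on $[0,T+r]$ and satisfies*

i) $|y(t)|\le\bar a(|x_0|)$ *on* $[0,T+r]$,

ii) $y(t)\in A$ *on* $[T,T+r]$,

iii) $y(t)\in\Omega$ *on* $[0,T]$.

# 3. Main Results

The two theorems below are Theorems 3.1 and 3.2 of [4]. For a sequence of sets $\Omega_j$ we write $B_j=\Omega_1\cup\dots\cup\Omega_j$.

**Theorem 3.1:** *Let (1.1) satisfy (H1), (H2) and the following two hypotheses.*

**(P1)** *There are a bounded open set $\Theta\ni0$, a locally bounded $\tilde k:\mathbb R^n\to U$ with $\tilde k(0)=0$, a constant $\tilde h>0$, and functions $\gamma\in K_\infty$, $\tilde\sigma\in KL$ with the following properties. The bound $|f(d,z,\tilde k(x))|\le\gamma(|z|+|x|)$ holds on $D\times\mathbb R^n\times\mathbb R^n$. For every $x_0\in\Theta$, every disturbance and every $\tilde h$-schedule, the solution of (1.2) with feedback $\tilde k$ and $x(0)=x_0$ satisfies*

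$$x(t)\in\Theta\quad\text{and}\quad|x(t)|\le\tilde\sigma(|x_0|,t)\qquad\text{for all }t\ge0. \tag{3.1}$$

**(P2)** *There are $r>0$ and sets $\Omega_1=\Theta,\Omega_2,\dots,\Omega_N$ with $B_N=\mathbb R^n$, such that $B_{j-1}$ is $r$-robustly reachable from $\Omega_j$ with constant control for $j=2,\dots,N$.*

*Then the origin is robustly globally stabilizable by bounded sampled-data control with positive sampling rate.*

**Theorem 3.2:** *Let (1.1) satisfy (H1), (H2), (P1) and the following hypothesis.*

**(P3)** *There are $r>0$ and sets $\Omega_1=\Theta,\Omega_2,\Omega_3,\dots$ such that every compact subset of $\mathbb R^n$ lies in some $B_j$, and $B_{j-1}$ is $r$-robustly reachable from $\Omega_j$ with constant control for all $j\ge2$.*

*Then the origin is robustly globally stabilizable by sampled-data control with positive sampling rate.*

**Remark 3.3:** The proof of Theorem 3.2 needs slightly less than is assumed. Instead of being bounded and open, $\Theta$ need only contain a ball about the origin. Also, property (Q)(iii) is used only on $[0,T)$, so $\Omega_j$ may be disjoint from $B_{j-1}$. Example 4.2 uses both relaxations.

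We prove Theorem 3.2 and then read off Theorem 3.1.

**Proof of Theorem 3.2:** For $j\ge2$, let $v_j,c_j,\bar a_j,b_j$ be the data of Definition 2.4 for $\Omega_j$ and $B_{j-1}$. As in [4], set

$$h=\min\{\tilde h,r\},\qquad k(x)=\begin{cases}\tilde k(x),&x\in\Theta,\\ v_j,&x\in\Omega_j\setminus B_{j-1},\ j\ge2.\end{cases} \tag{3.2}$$

Then $k(0)=0$, and $k$ is bounded on bounded sets, because each such set lies in some $B_j$. From now on, (1.2) refers to this $k$. The solutions in (P1) never leave $\Theta$, where $k=\tilde k$, so (3.1) holds for (1.2) whenever $x_0\in\Theta$.

For $M\ge0$, let $E(M)$ be the set of initial states $x_0$ with the following property: for every disturbance and every $h$-schedule, the solution of (1.2) exists up to some sampling time $\tau$ such that

$$\tau\le M,\qquad x(\tau)\in\Theta,\qquad |x(t)|\le M\ \text{ on }[0,\tau]. \tag{3.3}$$

The sets $E(M)$ increase with $M$. Taking $\tau=0$ shows that

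$$x_0\in E(|x_0|)\qquad\text{for all }x_0\in\Theta. \tag{3.4}$$

*Step 1: For all $j\ge1$ and $s\ge0$, the set $\{x\in B_j:|x|\le s\}$ lies in some $E(M)$.*

We use induction on $j$. The case $j=1$ follows from (3.4). For $j\ge2$, put

$$\rho=s+\bar a_j(s)+b_j(s)+c_j+r,$$

and use the induction hypothesis to choose $M$ with $\{x\in B_{j-1}:|x|\le\rho\}\subseteq E(M)$. Since $s\le\rho$, it suffices to show that every $x_0\in\Omega_j$ with $|x_0|\le s$ belongs to $E(\rho+M)$.

Fix such an $x_0$, a disturbance and an $h$-schedule, and take $y$ and $T$ from (Q). Since $h\le r$, the interval $[T,T+r]$ contains a sampling time. By (Q)(ii), there is therefore a *first* sampling time $\theta$ with $y(\theta)\in B_{j-1}$, and $\theta\le T+r\le\rho$.

At any sampling time $\tau_i<\theta$ we have $y(\tau_i)\notin B_{j-1}$. Hence $\tau_i<T$ by (Q)(ii), so $y(\tau_i)\in\Omega_j\setminus B_{j-1}$ by (Q)(iii), and $k(y(\tau_i))=v_j$. Thus $y$ solves (1.2) on $[0,\theta]$.

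By (Q)(i), $|y|\le\rho$ on $[0,\theta]$, and in particular $y(\theta)\in E(M)$. Restarting at $\theta$ gives (3.3) with $\rho+M$ in place of $M$. This completes the induction.

*Step 2: Construction of $\kappa$ and $\sigma$.*

Every ball lies in some $B_j$, so by Step 1 the non-decreasing function

$$\varphi(s)=\inf\big\{M\ge0:\ \{x:|x|\le s\}\subseteq E(M)\big\}+\sup_{|x|\le s}|k(x)|$$

is finite on $\mathbb R^+$. Choose $\varepsilon>0$ with $\{x:|x|<\varepsilon\}\subseteq\Theta$, and define $\alpha\in K_\infty$ by

$$\alpha(s)=s+\frac1\varepsilon\int_0^{2s}\varphi(w)\,dw .$$

For $s\ge\varepsilon$, the integral over $[s,2s]$ is at least $\varepsilon\varphi(s)$, so $\alpha(s)>\varphi(s)$. Together with (3.4) for $|x|<\varepsilon$, this yields

$$x\in E(\alpha(|x|))\ \text{ for all }x\in\mathbb R^n,\qquad |k(x)|\le\alpha(|x|)\ \text{ for }|x|\ge\varepsilon. \tag{3.5}$$

After adding $se^{-t}$ to $\tilde\sigma$ if necessary, we may assume that $\tilde\sigma(s,0)\ge s$. Define

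$$\kappa(s)=\gamma(s)+a\big(s+\alpha(s)\big),\qquad \sigma(s,t)=\tilde\sigma\big(\alpha(s),\,(t-\alpha(s))^+\big). \tag{3.6}$$

Clearly $\kappa\in K_\infty$. The function $\sigma$ is continuous, vanishes for $s=0$, and is non-increasing in $t$ with limit $0$. It is strictly increasing in $s$, because $\alpha(s)$ is strictly increasing and $(t-\alpha(s))^+$ is non-increasing in $s$. Hence $\sigma\in KL$.

Inequality (2.1) follows from (P1) when $|x|<\varepsilon$, and from (H2) and (3.5) when $|x|\ge\varepsilon$.

To prove (2.2), fix $x_0$, a disturbance and an $h$-schedule, and put $M=\alpha(|x_0|)$. By (3.5), there is a sampling time $\tau$ satisfying (3.3). For $t\le\tau$ we have $t\le M$, so

$$|x(t)|\le M\le\tilde\sigma(M,0)=\sigma(|x_0|,t).$$

Restarting at $\tau$ and applying (3.1), we see that the solution exists for all $t\ge\tau$ and satisfies

$$|x(t)|\le\tilde\sigma(M,t-\tau)\le\tilde\sigma\big(M,(t-M)^+\big)=\sigma(|x_0|,t).$$

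This proves (2.2). ◁

**Proof of Theorem 3.1:** Put $\Omega_j=\emptyset$ for $j>N$. Property (Q) is vacuous for these sets, so (P3) holds and the preceding proof applies. The feedback (3.2) takes its values in $\tilde k(\Theta)\cup\{v_2,\dots,v_N\}$. This set is bounded, since $\Theta$ is bounded and $\tilde k$ is locally bounded on $\mathbb R^n$. ◁

**Remark 3.4:** Formula (3.6) shows that the local decay rate is inherited globally. For instance, if $\tilde\sigma(s,t)=Cse^{-\lambda t}$ with $C\ge1$ and $\lambda>0$, then every closed-loop solution satisfies

$$|x(t)|\le C\,\alpha(|x_0|)\,e^{\lambda\alpha(|x_0|)}\,e^{-\lambda t}.$$

# 4. Examples

The first example shows that (3.2) can give the exact range of admissible sampling periods for its feedback. The second illustrates Remark 3.3. Both systems are free of disturbances and clearly satisfy (H1) and (H2).

**Example 4.1:** Consider the scalar system $\dot x=u$ with $U=[-1,1]$. Let $\Theta=(-1,1)$ and $\tilde h=2$, and let $\tilde k(x)=-x/2$ on $\Theta$ and $\tilde k=0$ elsewhere. A solution starting in $\Theta$ satisfies

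$$x(t)=\Big(1-\frac{t-\tau_i}{2}\Big)x(\tau_i)\qquad\text{on }[\tau_i,\tau_{i+1}].$$

Hence (P1) holds with $\gamma(s)=s$ and $\tilde\sigma(s,t)=se^{-t/2}$.

Given $r\in(0,2)$, take $\Omega_2=[r/2,\infty)$ with $v_2=-1$, and $\Omega_3=(-\infty,-r/2]$ with $v_3=1$. With $T=|x_0|-r/2$, the open-loop solution stays in its initial set on $[0,T]$ and lies in $[-r/2,r/2]\subset\Theta$ on $[T,T+r]$. So (P2) holds with $\bar a_j(s)=b_j(s)=s$ and $c_j=0$.

The feedback (3.2) does not depend on $r$:

$$k(x)=-x/2\ \text{ for }|x|<1,\qquad k(x)=-\operatorname{sgn}x\ \text{ for }|x|\ge1.$$

It therefore meets Definition 2.1 for every $h\in(0,2)$. It does so for no $h\ge2$, because the schedule $\tau_i=2i$ and the initial state $x_0=1$ give $x(\tau_i)=(-1)^i$. ◁

**Example 4.2:** Consider $\dot x=x^2+u$ with $U=(-\infty,0]$, an instance of Example 4.2 of [4]. No bounded feedback stabilizes this system globally, since $x^2$ eventually exceeds any bound on $|u|$. Following [4], take

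$$\Theta=(-\infty,2),\qquad\tilde k(x)=-3x^+,\qquad\tilde h=\tfrac13,\qquad\Omega_j=(j-1,j],\qquad v_j=-j^2-1\quad(j\ge2).$$

Here $\Theta$ is unbounded and $\Omega_j\cap B_{j-1}=\emptyset$ for $j\ge3$, so we check the hypotheses in the form given in Remark 3.3.

If $x_0\le0$, the local loop has the solution $x(t)=x_0/(1+|x_0|t)$. If $0<x_0<2$, then $-3x_0\le x^2-3x_0\le-x_0$ for $x\in[0,x_0]$. So on the first sampling interval

$$0\le(1-3t)x_0\le x(t)\le(1-t)x_0\le e^{-t}x_0,$$

and the same argument applies on each later interval. Thus the requirements of (P1), other than boundedness of $\Theta$, hold with $\gamma(s)=s^2+3s$ and $\tilde\sigma(s,t)=s/(1+st)+se^{-t}$.

Now let $x_0\in\Omega_j$ with $j\ge2$. The solution of $\dot y=y^2-j^2-1$ decreases from $x_0$ toward $-\sqrt{j^2+1}$, with speed at least $1$ while it is in $\Omega_j$. It therefore reaches $j-1$ at a time $T\le1$. It lies in $\Omega_j$ on $[0,T)$, and in $(-\infty,j-1]\subseteq B_{j-1}$ for all $t\ge T$. Moreover, $|y|\le j+1\le(j+1)|x_0|$ throughout. The relaxed form of (Q) thus holds for every $r>0$, with $c_j=1$, $b_j=0$ and $\bar a_j(s)=(j+1)s$.

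Every compact set lies in some $B_j$. Hence the feedback (3.2) is a robust global sampled-data stabilizer with $h=1/3$. ◁
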